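\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathrm{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\title{Least favourable credible sets in regression\\ with an unknown noise spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

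\begin{abstract}
We study uncertainty quantification in fixed design regression when the level, dependence and distribution of the errors are unknown. The regression function is assumed to satisfy a blockwise polished tail condition and the noise its mirror image, both with given constants. The noise must also satisfy a moment condition, which allows long memory. Among the Gaussian priors and noise spectra that fit the data and meet the two conditions, we select the pair with the largest posterior variance. The resulting credible ball is an honest confidence set without a blow-up factor, and adapts to both the smoothness of the function and the memory of the noise. Where the two conditions hold with some slack, its diameter is asymptotically the smallest possible, including the constant, in a local minimax sense among honest confidence sets of any shape. For models defined by dyadic block energies and closed under truncation, each of the two conditions is shown to be necessary for honest sets of oracle size.
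\end{abstract}

\section{Introduction and main result}
\label{SecIntro}
Suppose that an unknown function $f$ is measured with error at known points $x_1,\ldots,x_n$ of an arbitrary set, giving observations
\begin{equation}
\label{EqModel}
Y_i=f(x_i)+\eps_i,\qquad i=1,\ldots,n.
\end{equation}
We identify $f$ with its vector of values and write $Y=f+\eps$ in $\RR^n$. The error vector has mean zero and an unknown law $Q$. We look for a credible set for $f$ that is \emph{honest}, meaning that it has frequentist coverage uniformly over a model for the pair $(f,Q)$, and that is as small as possible.

For independent standard normal errors, Sniekers and van der Vaart \cite{SvdV} studied Gaussian process priors with a data-driven scale. They proved that the credible balls have a diameter of adaptive order, and are honest over the polished tail functions of \cite{SzVZ} once the radius is multiplied by a sufficiently large constant. Some restriction on $f$ cannot be avoided \cite{Low,RobVaart}. Results of the same form are available for other priors \cite{RouSz,SerKri}.

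Two questions stand between such results and their use. The first is how large the ball really must be. The second is what remains true if the noise is not known to be white. Correlated errors are a well-known cause of failure of data-driven smoothing \cite{OWY}, because a slowly varying feature of a single record may be either signal or noise. In this paper we answer the two questions together, in a model where signal and noise cannot be consistently separated in energy. It turns out that the smallest honest ball is a credible ball, for a prior chosen by a new empirical Bayes rule.

Take an orthonormal basis of $\RR^n$ ordered by ``frequency'', for instance the eigenbasis of the covariance matrix of a Gaussian process at the design points, and cut it into $p$ consecutive blocks. Let $P_k$ be the orthogonal projection onto the span of block $k$, let $n_k$ be its rank, and set $N_k=n_1+\cdots+n_k$. The \emph{profile} of $(f,Q)$ is the pair $z=(s,v)\in[0,\infty)^{2p}$ of block energies
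\[
s_k=\|P_kf\|^2,\qquad v_k=\E_Q\|P_k\eps\|^2 .
\]
We call $e=e(z)=s+v$ the \emph{total} of the profile, and write
\[
T_j=\sum_{k\ge j}s_k,\qquad V_j=\sum_{k\le j}v_k .
\]
Terms with an index outside $\{1,\ldots,p\}$ are read as zero.

\begin{dfn}[Polished tail and polished head]
\label{DefPolished}
Let $L\ge1$ and let $q$ be a positive integer. The sequence $s$ has a \emph{polished tail}, and the sequence $v$ has a \emph{polished head}, if, respectively,
\begin{equation}
\label{EqPolished}
T_j\le L\sum_{k=j}^{j+q-1}s_k\quad(2\le j\le p),
\qquad\qquad
V_j\le L\sum_{k=j-q+1}^{j}v_k\quad(1\le j\le p).
\end{equation}
The set of profiles with both properties is denoted by $K=K(L,q)$.
\end{dfn}

For geometrically growing blocks the first condition is implied by the discrete polished tail condition of \cite{SvdV}. The second is the same condition with the frequency axis reversed. It says that the noise below a given frequency does not have nearly all its energy at much lower frequencies. The inequalities are linear, so $K$ is a closed convex cone.

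We also need the noise in a block to be spread over many directions. For a number $D\le\frac12\min_kn_k$ we assume that, for all $k$ and all $u$ in the range of $P_k$,
\begin{equation}
\label{EqMoments}
\var_Q\|P_k\eps\|^2\le\frac{v_k^2}{D},\qquad \E_Q\langle u,\eps\rangle^2\le\frac{\|u\|^2v_k}{D}.
\end{equation}
The model $\cM$ consists of all pairs $(f,Q)$ that satisfy (\ref{EqMoments}) and have a profile in $K$. It imposes neither normality nor stationarity, and the dependence between blocks is arbitrary.

Our Bayesian working model is Gaussian. For $v\in[0,\infty)^p$ let $G_v$ be the law $\mathcal N_n\bigl(0,\sum_k(v_k/n_k)P_k\bigr)$, which satisfies (\ref{EqMoments}). Given a profile $z=(s,v)$, take $f\sim G_s$ and $\eps\sim G_v$ independently. The posterior distribution $\Pi_z(\cdot\mid Y)$ of $f$ is then $G_h$ shifted by $\hat f_z$, where
\begin{equation}
\label{EqPosterior}
\hat f_z=\sum_kw_k(z)P_kY,\qquad w_k(z)=\frac{s_k}{s_k+v_k},\qquad h_k=\frac{s_kv_k}{s_k+v_k},
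\end{equation}
with $0/0=0$. The total posterior variance is
\[
J(z)=\sum_{k=1}^p\frac{s_kv_k}{s_k+v_k}.
\]

Neither empirical Bayes method of \cite{SvdV} can determine $z$. The risk-based method needs to know $v$. The marginal law of $Y$ is $G_{s+v}$, so the likelihood-based method estimates the total $e_k$, by $\hat e_k=\|P_kY\|^2$, but is indifferent to how it is split. We resolve this indifference in favour of the split that leaves the most uncertainty. For a small tolerance $\delta>0$, put
\begin{equation}
\label{EqEB}
\hat K=\bigl\{z\in K:\ \hat e_k\le s_k+v_k\le(1+4\delta)\hat e_k\text{ for all }k\bigr\},
\qquad
\hat z=\argmax_{z\in\hat K}J(z).
\end{equation}
We call this the \emph{least favourable empirical Bayes} method. It maximizes a concave function over a polytope in $\RR^{2p}$. Among several maximizers we take the one of least Euclidean norm. For a fixed level $\eta\in(0,1)$ the credible set is
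\begin{equation}
\label{EqBall}
\hat C=\bigl\{g\in\RR^n:\|g-\hat f\|\le\hat r\bigr\},\qquad \hat f=\hat f_{\hat z},
\end{equation}
where $\hat r$ is the smallest radius that gives $\Pi_{\hat z}(\hat C\mid Y)\ge\eta$. The radius is not multiplied by a constant. If $\hat K$ is empty we set $\hat f=Y$ and $\hat r=\infty$.

The deterministic counterpart of (\ref{EqEB}) is
\begin{equation}
\label{EqR}
R(e)=\max\bigl\{J(z'):z'\in K,\ e(z')=e\bigr\}.
\end{equation}
For $\tau\in(0,1)$ call a profile \emph{$\tau$-inner} if it stays in $K$ when its $2p$ coordinates are multiplied by arbitrary numbers in $[1-\tau,1+\tau]$. It suffices that (\ref{EqPolished}) holds with $L(1-\tau)/(1+\tau)$ in place of $L$. The blocks and the numbers $D$, $\delta$, $L$ and $q<p$ may all depend on $n$. We assume that, as $n\to\infty$,
\begin{equation}
\label{EqAsymp}
p\,\delta\to0,\qquad \frac{p}{\delta^2D}\to0 .
\end{equation}

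\begin{thm}
\label{ThmMain}
Assume (\ref{EqAsymp}) and fix $\tau\in(0,1)$. In (i) and (ii), $e$ is the total of the true profile.
\begin{enumerate}[(i)]
\item With probability tending to one, uniformly in $(f,Q)\in\cM$, we have $f\in\hat C$ and
\begin{equation}
\label{EqOracle}
\hat r^2\le\bigl(1+o(1)\bigr)\,L\min_{1\le j\le p-q}\ \sum_{k=j+1}^{j+q}e_k .
\end{equation}
\item With probability tending to one, uniformly in $(f,Q)\in\cM$ with a $\tau$-inner profile,
\[
R(e)\le\hat r^2\le\bigl(1+o(1)\bigr)R(e).
\]
\item Let $C_n$ be any confidence sets with $\inf_{\cM}P_{f,Q}(f\in C_n)\ge\eta'>0$, and let $z_n$ be any sequence of $\tau$-inner profiles. Then there exist $(f_n,Q_n)\in\cM$, with $Q_n$ of the form $G_v$ and with a profile that agrees with $z_n$ up to factors tending to one uniformly in the coordinates, for which the following holds. On an event of $P_{f_n,Q_n}$-probability at least $\eta'-o(1)$,
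\begin{equation}
\label{EqDiam}
\diam C_n\ge\bigl(1-o(1)\bigr)\diam\hat C,
\end{equation}
and the centre $a$ and radius $r$ of every ball containing $C_n$ satisfy
\begin{equation}
\label{EqPyth}
r^2\ge\bigl(1-o(1)\bigr)\bigl(\hat r^2+\|a-\hat f\|^2\bigr).
\end{equation}
\end{enumerate}
The $o(1)$ terms are deterministic and do not depend on the parameters.
\end{thm}

Thus $2\sqrt{R(e)}$ is the exact asymptotic diameter of the best honest confidence set, and one procedure attains it at all inner profiles simultaneously. The optimality is of local minimax type. The neighbourhood consists of the parameters with nearly the same signal energies and nearly the same noise energies, and so includes rotations of $f$ within the blocks. The probability $\eta'$ in (iii) cannot be improved, since a confidence set may be empty with probability $1-\eta'$. Inequality (\ref{EqPyth}) is a uniqueness statement: on the event in (iii), an honest ball that is asymptotically as small as $\hat C$ must be centred within $o(\hat r)$ of the posterior mean $\hat f$.

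The sum in (\ref{EqOracle}) is at most $T_{j+1}+V_{j+q}$, a square bias plus a variance. This yields adaptation in concrete models. Let the blocks and the tolerance satisfy, for constants $1<b_1\le b_2$,
\begin{equation}
\label{EqBlocks}
b_1\le\frac{N_k}{N_{k-1}}\le b_2\quad(k\ge2),\qquad \log\log n\ll\log N_1\ll\log n,\qquad \delta=(\log n)^{-2}.
\end{equation}
Let $\eps_i=\sum_la_{il}\xi_l$, for square summable constants $a_{il}$ and independent variables $\xi_l$ with mean zero, variance one and fourth moments at most $c_0$. Assume that the covariance matrix $\Gamma$ of $\eps$ is of one of the following types, for fixed constants $0<c_1\le c_2$ and $0\le d_0<1/2$.
\begin{enumerate}[(a)]
\item The basis is arbitrary and the eigenvalues of $\Gamma$ lie in $[c_1,c_2]$. In this case set $d=0$.
\item The basis is the real discrete Fourier basis, with the sine and cosine of each frequency in the same block. The matrix $\Gamma$ belongs to a stationary sequence with a spectral density $\psi$ such that $c_1|\omega|^{-2d}\le\psi(\omega)\le c_2|\omega|^{-2d}$ on $[-\pi,\pi]$, for some $d\in[0,d_0]$.
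\end{enumerate}

\begin{cor}
\label{CorRates}
Assume (\ref{EqBlocks}). There is a constant $L_1$, depending only on $b_1,c_1,c_2,d_0$, such that for fixed $L\ge L_1$ and $q$ we have $P_{f,Q}(f\in\hat C)\to1$, uniformly over the error laws in (a) or (b) and all $f$ with a polished tail. Furthermore, for every $\alpha>0$,
\[
n^{-1/2}\diam\hat C=O_P\bigl(n^{-\alpha(1-2d)/(2\alpha+1-2d)}\bigr),
\]
uniformly over the polished tail $f$ with $T_{k+1}\lesssim nN_k^{-2\alpha}$ for all $k$.
\end{cor}

The last condition holds on the discrete Sobolev balls and hyperrectangles of order $\alpha$ used in \cite{SvdV}. The rate is the one that is minimax for estimation when $\alpha$ and $d$ are known \cite{HallHart,Wang}. The procedure uses neither $\alpha$, nor $d$, nor the noise level, and $\psi$ need not be continuous anywhere. For $d=0$ the rate is $n^{-\alpha/(2\alpha+1)}$, with no upper limit on $\alpha$.

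\begin{example}[An explicit constant]
\label{ExBM}
Let $s_k=\rho\,2^{j-k}$ and $v_k=\rho\,2^{k-j}$, where $\rho>0$, $j\to\infty$ and $p-j\to\infty$. For dyadic blocks, and apart from the first block, these are the energies of a signal with the spectral decay of Brownian motion and of white noise. Take $q=1$ and a fixed $L>2$, so that the profile is inner, and put $\theta=1-1/L$. We show in Section~\ref{SecProofs} that
\begin{equation}
\label{EqExplicit}
\frac{R(e)}{\rho}\to\sum_{l\in\mathbb Z}\theta^{|l|}\Bigl(1-\frac{\theta^{|l|}}{2^l+2^{-l}}\Bigr)\in\bigl[2L-\tfrac72,\,2L-1\bigr].
\end{equation}
The asymptotically least favourable split lets the signal decay above block $j$, and the noise below block $j$, as slowly as (\ref{EqPolished}) permits. The posterior variance under the true split is at most $5\rho/2$. Hence an enlargement of the radius by a factor of order $\sqrt L$ is forced on every method that is honest over $\cM$.
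\end{example}

The two conditions in Definition~\ref{DefPolished} are not artefacts of the method. For models defined by dyadic block energies and closed under truncation, Theorem~\ref{ThmNecessary} shows that the polished tail condition is necessary and sufficient for the existence of honest sets of oracle size. This is so even if the noise spectrum is known to be flat up to a factor $1+\kappa$, for an arbitrarily small fixed $\kappa>0$. The polished head condition has the same status for the noise.

Several ingredients have a history. The saddle point behind (\ref{EqEB}) is that of robust Wiener filtering \cite{KassamLim,Poor}, and is related to the least favourable priors of \cite{Pinsker,DLM}. We apply it to a data-dependent set of spectra. Blockwise shrinkage goes back to \cite{EfrPin}. For point estimation, it is known from the analysis of the quasi-optimality rule that regularity of both signal and noise can replace knowledge of the noise level \cite{BauerReiss,KinNeu}. Section~\ref{SecDiscussion} compares these and other works with ours.

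\subsection{Organization of the paper}
Section~\ref{SecEB} treats the coverage and diameter of $\hat C$, and Section~\ref{SecLower} the lower bound for other confidence sets. Section~\ref{SecPolished} proves the necessity of the two conditions. Section~\ref{SecDiscussion} is a discussion, and Section~\ref{SecProofs} contains the proofs of Corollary~\ref{CorRates} and formula (\ref{EqExplicit}).

\subsection{Notation}
Norms and diameters are Euclidean. Inequalities, products and quotients of sequences are coordinatewise. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on quantities that are held fixed, $a\asymp b$ if also $b\lesssim a$, and $a\ll b$ if $a/b\to0$. A confidence set $C=C(Y)$ is assumed to have a Borel graph and a measurable diameter. Throughout,
\[
\beta=\frac1{\delta^2D},\qquad \lambda=\frac{1+\delta}{1-\delta},
\]
and $n$ is so large that $\delta\le1/7$ and $\beta<\eta\wedge(1-\eta)$. By (\ref{EqAsymp}), $p\beta\to0$.

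\section{Least favourable empirical Bayes}
\label{SecEB}
In this section, except in Lemma~\ref{LemBounds}(i), $K$ may be any closed convex cone in $[0,\infty)^{2p}$, with $\hat K$, $\hat C$ and $R$ defined accordingly.

At a parameter with profile $z$, the linear estimator $\sum_kw_kP_kY$ has risk
\[
\ell(w,z)=\sum_k\bigl[(1-w_k)^2s_k+w_k^2v_k\bigr].
\]
Minimizing each term gives $J(z)=\min_w\ell(w,z)=\ell(w(z),z)$. Hence the continuous function $J$ is concave, positively homogeneous and nondecreasing in each coordinate. Taking $w_k=1_{k\le j}$ gives
\begin{equation}
\label{EqProjection}
J(z)\le V_j+T_{j+1}\qquad\text{for every }j.
\end{equation}
The first lemma says that the least favourable posterior variance bounds the risk of its own filter under every split that fits the data.

\begin{lem}
\label{LemSaddle}
If $\hat K$ is nonempty, then $\ell(w(\hat z),z)\le J(\hat z)$ for every $z\in\hat K$.
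\end{lem}

\begin{proof}
A block with $\hat e_k=0$ has $s_k=v_k=0$ throughout $\hat K$ and can be dropped. In the other blocks $s_k+v_k>0$, so $J$ is differentiable at $\hat z$, with $\partial J/\partial s_k=(1-w_k)^2$ and $\partial J/\partial v_k=w_k^2$. Since $\hat z$ maximizes $J$ over the convex set $\hat K$,
\[
0\ge\nabla J(\hat z)\cdot(z-\hat z)=\ell(w(\hat z),z)-J(\hat z).\qedhere
\]
\end{proof}

Under the posterior distribution, the distance to any given point is nearly constant.

\begin{lem}
\label{LemShell}
For any profile $z$ and $a\in\RR^n$, with $\mu=J(z)+\|a-\hat f_z\|^2$,
\[
\Pi_z\Bigl(g:\bigl|\|g-a\|^2-\mu\bigr|>\delta\mu\Bigm| Y\Bigr)\le\beta .
\]
In particular, if $\hat K$ is nonempty, then $(1-\delta)J(\hat z)\le\hat r^2\le(1+\delta)J(\hat z)$.
\end{lem}

\begin{proof}
By (\ref{EqPosterior}) the variable $\|g-a\|^2$ has posterior mean $\mu$ and variance
\[
\sum_k\frac{2h_k^2+4h_k\|P_k(a-\hat f_z)\|^2}{n_k}\le\frac{J(z)^2+2J(z)\|a-\hat f_z\|^2}{D}\le\frac{\mu^2}{D}.
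\]
Chebyshev's inequality gives the first assertion. The second follows on taking $z=\hat z$ and $a=\hat f$, since $\beta<\eta<1-\beta$.
\end{proof}

\subsection{Coverage of the credible set}
The true error law enters only through the next lemma. Because it is uniform in the coefficients, it applies to data-dependent filters.

\begin{lem}
\label{LemGram}
Let $(f,Q)$ satisfy (\ref{EqMoments}) and have profile $(s,v)$. With probability at least $1-8p\beta$, for all $k$ and all real $a,b$,
\begin{equation}
\label{EqGram}
\Bigl|\|aP_kf+bP_k\eps\|^2-(a^2s_k+b^2v_k)\Bigr|\le\delta\,(a^2s_k+b^2v_k).
\end{equation}
\end{lem}

\begin{proof}
By (\ref{EqMoments}) and Chebyshev's inequality, each of the $2p$ inequalities
\[
\bigl|\|P_k\eps\|^2-v_k\bigr|\le\tfrac12\delta v_k,\qquad |\langle P_kf,\eps\rangle|\le\tfrac12\delta\sqrt{s_kv_k}
\]
fails with probability at most $4\beta$. If all hold, the left side of (\ref{EqGram}) is at most $\frac12\delta b^2v_k+\delta|ab|\sqrt{s_kv_k}$. Finally, $2|ab|\sqrt{s_kv_k}\le a^2s_k+b^2v_k$.
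\end{proof}

We record a deterministic consequence of (\ref{EqEB}). If $|\hat e-e|\le\delta e$ for some sequence $e$, then
\begin{equation}
\label{EqSandwich}
\bigl\{\lambda z':z'\in K,\ e(z')=e\bigr\}\subset\hat K\subset\bigl\{z'\in K:|e(z')-e|\le6\delta e\bigr\}.
\end{equation}
Indeed, $\hat e\le\lambda e\le(1+\delta)(1-\delta)^{-2}\hat e$, and for $\delta\le1/7$ we have $(1+\delta)(1-\delta)^{-2}\le1+4\delta$ and $(1+4\delta)(1+\delta)\le1+6\delta$.

\begin{thm}[Coverage]
\label{ThmCoverage}
Let $(f,Q)$ satisfy (\ref{EqMoments}) and have profile $z\in K$ with total $e$. With probability at least $1-8p\beta$, the set $\hat K$ is nonempty, $f\in\hat C$, and
\begin{equation}
\label{EqRadius}
R(e)\le\hat r^2\le(1+\delta)\sup\bigl\{J(z'):z'\in K,\ |e(z')-e|\le6\delta e\bigr\}.
\end{equation}
\end{thm}

\begin{proof}
We work on the event of Lemma~\ref{LemGram}. The choice $a=b=1$ gives $|\hat e-e|\le\delta e$. So (\ref{EqSandwich}) holds, and in particular $\lambda z\in\hat K$. With $\hat w=w(\hat z)$ we have $P_k(\hat f-f)=(\hat w_k-1)P_kf+\hat w_kP_k\eps$. By (\ref{EqGram}) and Lemmas~\ref{LemSaddle} and~\ref{LemShell},
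\begin{equation}
\label{EqLoss}
\|\hat f-f\|^2\le(1+\delta)\ell(\hat w,z)=(1-\delta)\ell(\hat w,\lambda z)\le(1-\delta)J(\hat z)\le\hat r^2 .
\end{equation}
The first inclusion in (\ref{EqSandwich}) gives $J(\hat z)\ge\lambda R(e)$, and the second bounds $J(\hat z)$ by the supremum in (\ref{EqRadius}). Lemma~\ref{LemShell} turns these into the bounds on $\hat r^2$.
\end{proof}

\subsection{Diameter of the credible set}
It remains to bound the supremum in (\ref{EqRadius}).

\begin{lem}
\label{LemBounds}
Let $z'\in K$ have total $e'$.
\begin{enumerate}[(i)]
\item If $K=K(L,q)$, then $J(z')\le L\sum_{k=j+1}^{j+q}e'_k$ for $1\le j\le p-q$.
\item If $z$ is a $\tau$-inner profile with total $e$, and $|e'-e|\le\gamma e$ for some $\gamma\in(0,\tau)$, then $J(z')\le R(e)/(1-\gamma/\tau)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i). By (\ref{EqProjection}), $J(z')\le V'_{j+q}+T'_{j+1}$. The two inequalities (\ref{EqPolished}) bound these terms by sums over the same window $j<k\le j+q$.

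(ii). Put $t=\gamma/\tau$ and $e''=e+(1-t)(e-e')/t$, so that $|e''-e|\le\tau e$. Let $z''$ be obtained by multiplying $s_k$ and $v_k$ by $e''_k/e_k$, leaving blocks with $e_k=0$ unchanged. Then $z''$ has total $e''$, and it lies in $K$ because $z$ is $\tau$-inner. The profile $(1-t)z'+tz''$ therefore lies in $K$ and has total $e$. By monotonicity and homogeneity of $J$ we find $R(e)\ge(1-t)J(z')$.
\end{proof}

Parts (i) and (ii) of Theorem~\ref{ThmMain} follow by inserting the two parts of the lemma, the second with $\gamma=6\delta$, into Theorem~\ref{ThmCoverage}.

\section{Lower bounds for honest confidence sets}
\label{SecLower}
For a profile $z=(s,v)$ define the set of parameters
\[
\cU(z)=\Bigl\{(g,G_v):\ \bigl|\|P_kg\|^2-s_k\bigr|\le\delta s_k\text{ for all }k\Bigr\}.
\]
If $g\sim G_s$, then $(g,G_v)\in\cU(z)$ with probability at least $1-p\beta$, by Chebyshev's inequality. A set that covers on $\cU(z)$ must therefore carry some posterior mass under $z$, which makes it large. Since the marginal law of $Y$ depends only on the total, the set is then also large under every other split of that total.

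\begin{prop}
\label{PropLower}
Let $z$ be a profile with total $e$, and let $C$ be a confidence set with coverage at least $\eta'$ at every point of $\cU(z)$. Set $H=\{\Pi_z(C\mid Y)>\beta\}$.
\begin{enumerate}[(i)]
\item $G_e(H)\ge\eta'-(p+1)\beta$.
\item On $H$ we have $(\diam C)^2\ge4(1-\delta)J(z)$, and every ball with centre $a$ and radius $r$ that contains $C$ satisfies $r^2\ge(1-\delta)\bigl(J(z)+\|a-\hat f_z\|^2\bigr)$.
\item For every profile $z^0$ with total $e$ and every Borel set $B\subset\RR^n$, there is $(g,Q)\in\cU(z^0)$ with $P_{g,Q}(Y\in B)\ge G_e(B)-p\beta$.
\end{enumerate}
\end{prop}

\begin{proof}
(i). In the Bayesian model with profile $z$ we have $Y\sim G_e$ and $\E\,\Pi_z(C\mid Y)=P(f\in C)\ge\eta'-p\beta$. The expectation is at most $\beta+G_e(H)$.

(ii). A ball that contains $C$ has posterior mass greater than $\beta$, so the bound on $r$ follows from Lemma~\ref{LemShell}. For the diameter, choose a compact set $F\subset C-\hat f_z$ with $G_h(F)>\beta$, where $h$ is given by (\ref{EqPosterior}). Gaussian measures are log-concave: for compact sets $F_1,F_2$ we have $G_h\bigl(\frac12(F_1+F_2)\bigr)^2\ge G_h(F_1)G_h(F_2)$ (see \cite{Borell}). As $G_h$ is symmetric, this gives $G_h\bigl(\frac12(F-F)\bigr)>\beta$. The set $\frac12(F-F)$ lies in the ball of radius $\frac12\diam C$ around the origin. Now apply Lemma~\ref{LemShell} with $a=\hat f_z$.

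(iii). For $z^0=(s^0,v^0)$ we have $G_e(B)=\int P_{g,G_{v^0}}(Y\in B)\,dG_{s^0}(g)$. The points outside $\cU(z^0)$ contribute at most $p\beta$ to the integral.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}(iii)]
Write $z=(s,v)$ for $z_n$ and $e$ for its total, and let $(s^*,v^*)$ attain the maximum $R(e)$. This maximizer may lie on the boundary of $K$, in which case draws from $G_{s^*}$ need not have a polished tail. We therefore tilt it slightly, and set
\[
z'=(s',v^*),\qquad s'_k=\lambda^{-k}s^*_k .
\]
Since $\lambda^{-p}\ge1-2p\delta$, the total $e'$ of $z'$ and its posterior variance satisfy
\begin{equation}
\label{EqTilt}
(1-2p\delta)e\le e'\le e,\qquad J(z')\ge(1-2p\delta)R(e).
\end{equation}

We claim that $z'\in K$ and $\cU(z')\subset\cM$. The signal energies of $z'$, and those of any point of $\cU(z')$, have the form $m_ks^*_k$ with $\lambda^km_k\in[1-\delta,1+\delta]$. Such a sequence $m$ is nonincreasing, because $m_{k+1}\le(1+\delta)\lambda^{-k-1}=(1-\delta)\lambda^{-k}\le m_k$. For $2\le j\le p-q$ the polished tail of $s^*$ then gives
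\[
\sum_{k\ge j+q}m_ks^*_k\le m_{j+q}(L-1)\sum_{k=j}^{j+q-1}s^*_k\le(L-1)\sum_{k=j}^{j+q-1}m_ks^*_k .
\]
This is the first inequality in (\ref{EqPolished}), which is trivial for $j>p-q$. The claim follows.

Let $B$ be the event that
\[
\Pi_{z'}(C_n\mid Y)>\beta,\qquad \Pi_{z'}(\hat C\mid Y)>\beta,\qquad |\hat e-e'|\le\delta e' .
\]
On $\cU(z')$ the set $C_n$ has coverage at least $\eta'$, and $\hat C$ has coverage at least $1-8p\beta$ by Theorem~\ref{ThmCoverage}. Proposition~\ref{PropLower}(i), applied to both sets, and Chebyshev's inequality give $G_{e'}(B)\ge\eta'-o(1)$.

On $B$ the inclusions (\ref{EqSandwich}) hold with $e'$ in place of $e$. So $\hat K$ is nonempty, and by (\ref{EqTilt}) we have $|e(\hat z)-e|\le\gamma e$ for $\gamma=(6+2p)\delta\to0$. Lemmas~\ref{LemShell} and~\ref{LemBounds}(ii), together with (\ref{EqTilt}), yield
\begin{equation}
\label{EqUpperB}
\hat r^2\le\frac{1+\delta}{1-\gamma/\tau}\,R(e)\le\bigl(1+o(1)\bigr)J(z').
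\end{equation}
Proposition~\ref{PropLower}(ii) for $C_n$ now gives (\ref{EqDiam}).

The same proposition for the ball $\hat C$, combined with (\ref{EqUpperB}), shows that $\|\hat f-\hat f_{z'}\|^2\le\zeta^2J(z')$ on $B$, for a deterministic positive sequence $\zeta\to0$. Hence, for every $a$,
\[
\|a-\hat f\|^2\le(1+\zeta)\|a-\hat f_{z'}\|^2+(1+\zeta^{-1})\zeta^2J(z').
\]
Adding (\ref{EqUpperB}) we find $\hat r^2+\|a-\hat f\|^2\le(1+o(1))\bigl(J(z')+\|a-\hat f_{z'}\|^2\bigr)$. Thus (\ref{EqPyth}) also follows on $B$ from Proposition~\ref{PropLower}(ii) for $C_n$.

Finally, let $z^0=(se'/e,\,ve'/e)$. This profile has total $e'$, so by Proposition~\ref{PropLower}(iii) there is $(f_n,Q_n)\in\cU(z^0)$ under which $B$ has probability at least $\eta'-o(1)$. By (\ref{EqTilt}) its profile agrees with $z$ up to factors in $[1-\gamma,1+\gamma]$. Since $z$ is $\tau$-inner, $(f_n,Q_n)\in\cM$ as soon as $\gamma\le\tau$.
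\end{proof}

\section{On the polished tail and polished head conditions}
\label{SecPolished}
In this section the blocks are dyadic, $N_k=2N_{k-1}$ for $k\ge2$, and (\ref{EqAsymp}) holds. For sets $\cS,\cV\subset[0,\infty)^p$, which depend on $n$, let $\cM(\cS,\cV)$ consist of the pairs $(f,G_v)$ such that $v\in\cV$ and, for some $s\in\cS$,
\[
\tfrac12s_k\le\|P_kf\|^2\le2s_k\qquad\text{for all }k .
\]
The \emph{oracle risk} of a parameter is the smallest risk of the projection estimators $\sum_{k\le j}P_kY$ with $j<p$. In terms of the profile of the parameter it is
\[
\mathcal O(f,Q)=\min_{1\le j<p}\,(V_j+T_{j+1}).
\]
We say that a sequence of models \emph{permits adaptation} if there are a constant $A$ and confidence sets $C_n$ such that, for all large $n$ and all $(f,Q)$ in the model,
\begin{equation}
\label{EqAdapt}
P_{f,Q}(f\in C_n)\ge\eta,\qquad P_{f,Q}\bigl((\diam C_n)^2\le A\,\mathcal O(f,Q)\bigr)\ge1-\eta/2 .
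\end{equation}
To test each condition separately, we make the other component as regular as one could wish. For fixed $\kappa\in(0,1]$ and $\alpha>0$, nearly white noise and nearly exact power law signals are described by
\begin{align*}
\cV_\kappa&=\bigl\{v:\ v_k/n_k\le(1+\kappa)\,v_l/n_l\text{ for all }k,l\bigr\},\\
\cS_{\alpha,\kappa}&=\bigl\{s:\ 4^{\alpha k}s_k\le(1+\kappa)\,4^{\alpha l}s_l\text{ for all }k,l\bigr\}.
\end{align*}

\begin{thm}
\label{ThmNecessary}
Let the blocks be dyadic and assume (\ref{EqAsymp}).
\begin{enumerate}[(i)]
\item Let $\cS$ be closed under the truncations $s\mapsto(s_k1_{k<j})$, $j\ge2$. Then $\cM(\cS,\cV_\kappa)$ permits adaptation if and only if there are $L$ and $q$, independent of $n$, such that for large $n$ every $s\in\cS$ has a polished tail.
\item Let $\cV$ be closed under the truncations $v\mapsto(v_k1_{k>j})$, $j<p$. Then $\cM(\cS_{\alpha,\kappa},\cV)$ permits adaptation if and only if there are $L$ and $q$, independent of $n$, such that for large $n$ every $v\in\cV$ has a polished head.
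\end{enumerate}
\end{thm}

\begin{proof}
\emph{Necessity.} Assume (\ref{EqAdapt}), and let $n$ be so large that $(2p+1)\beta<\eta/2$. Suppose that $z$ and $z^0$ have the same total and that $\cU(z)$ and $\cU(z^0)$ are contained in the model. By Proposition~\ref{PropLower} there is a point of $\cU(z^0)$ under which $(\diam C_n)^2\ge2J(z)$ with probability greater than $\eta/2$. This event meets the second event in (\ref{EqAdapt}), whence
\begin{equation}
\label{EqConfusion}
2J(z)\le A\sup_{\cU(z^0)}\mathcal O .
\end{equation}

For (i), fix $s\in\cS$ and $j\ge2$ with $T_j>0$. Let $i$ maximize $s_k/n_k$ over $k\ge j$, and put $\sigma^2=s_i/(\kappa n_i)$ and $v_k=\sigma^2n_k$. Take $z=(s,v)$, and obtain $z^0$ by moving the energies $s_k$ with $k\ge j$ from the signal to the noise. Since $s_k\le\kappa v_k$ for $k\ge j$, the noise of $z^0$ lies in $\cV_\kappa$ and $2J(z)\ge T_j$. On $\cU(z^0)$ the signal vanishes from block $j$ on, so that $\mathcal O\le\sigma^2N_{j-1}$. As $n_i=2^{i-j}N_{j-1}$, inequality (\ref{EqConfusion}) gives
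\[
s_i\le T_j\le(A/\kappa)\,2^{j-i}s_i .
\]
Here $s_i>0$. It follows that $i-j\le\log_2(A/\kappa)$ and $T_j\le(A/\kappa)s_i$. This is the polished tail condition with $L=A/\kappa$ and $q=1+\lfloor\log_2L\rfloor$.

For (ii), fix $v\in\cV$ and $j<p$ with $V_j>0$. Let $i$ maximize $4^{\alpha k}v_k$ over $k\le j$, and put $s_k=4^{\alpha(i-k)}v_i/\kappa$. Take $z=(s,v)$, and obtain $z^0$ by moving the energies $v_k$ with $k\le j$ from the noise to the signal. Since $v_k\le\kappa s_k$ for $k\le j$, the signal of $z^0$ lies in $\cS_{\alpha,\kappa}$ and $2J(z)\ge V_j$. On $\cU(z^0)$ there is no noise up to block $j$, so that $\mathcal O\le2\sum_{k>j}s_k\le2s_j/(4^\alpha-1)$. With $A'=2A/(\kappa(4^\alpha-1))$, inequality (\ref{EqConfusion}) gives
\[
v_i\le V_j\le A'\,4^{-\alpha(j-i)}v_i .
\]
Thus $j-i$ is bounded by a constant and $V_j\le A'v_i$, which is the polished head condition for $j<p$. Since $V_p=V_{p-1}+v_p$, increasing $q$ by one covers $j=p$.

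\emph{Sufficiency.} We use $\hat C$ for a closed convex cone $K$ that contains all profiles in the model. By Theorem~\ref{ThmCoverage} it suffices to show that $J(z')\lesssim V_j+T_{j+1}$ for every $j<p$ and every $z'\in K$ with $e'\le2e$. Here unprimed quantities refer to the true profile.

For (i), let $K$ be the product of the polished tail sequences with constants $(4L,q)$ and $\cV_\kappa$. Then $V'_j\le2v'_{j+1}$ and $V_{j+q}\le2^{q+1}V_j$, and by (\ref{EqProjection})
\[
J(z')\le4L\sum_{k=j+1}^{j+q}e'_k\le8L\,(T_{j+1}+V_{j+q})\lesssim V_j+T_{j+1}.
\]
For (ii), let $K$ be the product of $\{s:4^{\alpha k}s_k\le8\cdot4^{\alpha l}s_l\text{ for all }k,l\}$ and the polished head sequences with constants $(L,q)$. Then $T'_{j+1}\lesssim s'_j$, and $s_k\lesssim s_{j+1}$ for $j-q<k\le j$. Hence
\[
J(z')\le V'_j+T'_{j+1}\lesssim\sum_{k=j-q+1}^{j}e_k\lesssim V_j+T_{j+1}.\qedhere
\]
\end{proof}

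\section{Discussion}
\label{SecDiscussion}
The work closest to Definition~\ref{DefPolished} is that of Bauer and Rei{\ss} \cite{BauerReiss}. They consider independent Gaussian coordinates, assume two-sided geometric bounds on the growth of the variance and the decay of the bias, and choose a cut-off by minimizing the observed block energy. They prove an oracle inequality, up to a constant, for the risk averaged over a Gaussian prior. For $q=1$ the conditions (\ref{EqPolished}) are one-sided versions of their assumption, and the minimum in (\ref{EqOracle}) is the population version of their criterion. Related conditions for deterministic noise appear in \cite{KinNeu}. These papers concern point estimation. The rule (\ref{EqEB}), its coverage, the exact radius (\ref{EqR}) with its lower bound, and Theorem~\ref{ThmNecessary} are, to our knowledge, new.

Serra, Krivobokova and Rosales \cite{SKR} developed empirical Bayes splines for stationary Gaussian errors with finite range of dependence, and proposed inflated credible balls, whose coverage they left for later study. Belitser and Nurushev \cite{BelNur} obtain coverage for dependent, non-Gaussian errors, given a known noise level and with an inflated radius. For white noise, confidence balls with explicit radii can be based on unbiased risk estimation \cite{BerDum,RobVaart,NicSz}. That route is closed in $\cM$, because the risk of a filter depends on the split of $e$.

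Nickl and Szab\'o \cite{NicSz} showed that in known white noise one can construct honest, rate-adaptive balls even for signals with spectral gaps of unbounded relative length. This suggests that the polished tail condition reflects a weakness of particular Bayesian methods. Theorem~\ref{ThmNecessary}(i) qualifies that impression. For sets of oracle size, any fixed uncertainty about the shape of the noise spectrum makes the condition necessary for every method.

More knowledge about the noise can be built in. Apart from the bound (\ref{EqOracle}), the proof of Theorem~\ref{ThmMain} uses only that the admissible sequences $v$ form a closed convex cone. Coverage, the exact radius and optimality therefore persist if the polished head condition is replaced by any such cone, for instance $\cV_\kappa$.

For Fourier blocks the diagonal elements of $P_k$ all equal $n_k/n$, so the posterior variance at each design point is $J(\hat z)/n$. By (\ref{EqLoss}), with probability tending to one, the pointwise intervals of $c$ posterior standard deviations around $\hat f$ miss $f$ at no more than a fraction $c^{-2}$ of the design points. This is an analogue, with an explicit constant, of the result on credible intervals in \cite{SvdV}. We have not studied simultaneous bands.

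The method has some limitations. The constants $L$ and $q$ must be supplied, and Example~\ref{ExBM} shows that the dependence on $L$ cannot be removed. They may be allowed to grow slowly with $n$, at the cost displayed in (\ref{EqOracle}). Our bounds on the diameter are for parameters in $\cM$; outside $\cM$ the set $\hat K$ may be empty. The coverage tends to one rather than to $\eta$, although Theorem~\ref{ThmMain}(iii) shows that a lower level does not reduce the diameter to first order on the event described there. Finally, the blocks must be large, and we have not tried to optimize (\ref{EqAsymp}).

\section{Technical proofs}
\label{SecProofs}

\subsection{Proof of Corollary~\ref{CorRates}}
Under (\ref{EqBlocks}) we have $p\lesssim\log n$ and $n_k\ge(1-1/b_1)N_k$. The choice $D=(\log n)^6$ satisfies (\ref{EqAsymp}), and $2D\le\min_kn_k$ for large $n$. We first show that, with $\|\Gamma\|$ the operator norm,
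\begin{equation}
\label{EqSpectrum}
\|\Gamma\|\lesssim n^{2d},\qquad v_k\asymp V_k\asymp n^{2d}N_k^{1-2d},
\end{equation}
where the constants depend only on $b_1,c_1,c_2,d_0$. In case (a) this is immediate from $c_1n_k\le v_k\le c_2n_k$.

In case (b), write $\E\,\eps_t\eps_{t'}=\int_{-\pi}^\pi\exp(i(t-t')\omega)\psi(\omega)\,d\omega$. For a unit vector $u$ and $\tilde u(\omega)=\sum_tu_t\exp(it\omega)$ we have $u^T\Gamma u=\int\psi|\tilde u|^2$, where $|\tilde u|^2\le n$ and $\int|\tilde u|^2=2\pi$. Splitting the integral at $|\omega|=1/n$ gives $\|\Gamma\|\lesssim n^{2d}$.

The expected periodogram at the frequency $\omega_l=2\pi l/n$, for $-n/2<l\le n/2$, is
\[
I_l=\int_{-\pi}^{\pi}\psi(\omega)F_n(\omega-\omega_l)\,d\omega,\qquad F_n(\omega)=\frac{\sin^2(n\omega/2)}{n\sin^2(\omega/2)},
\]
and $v_k$ is the sum of $I_l$ over the frequencies in block $k$. Since $F_n\ge4n/\pi^2$ on $[-\pi/n,\pi/n]$, we have $I_l\gtrsim(n/(1+|l|))^{2d}$. For $l=0$ the reverse bound follows from the bound on $\|\Gamma\|$. For $l\ne0$, the region $|\omega|\ge|\omega_l|/2$ contributes at most a multiple of $|\omega_l|^{-2d}$, because $\int F_n=2\pi$. On the remaining region $\omega-\omega_l$ has distance at least $|\omega_l|/2$ from $2\pi\mathbb Z$, so that $F_n(\omega-\omega_l)\lesssim1/(n\omega_l^2)$. This region contributes at most a multiple of $|\omega_l|^{1-2d}/(n\omega_l^2)\le|\omega_l|^{-2d}$. Thus $I_l\asymp(n/(1+|l|))^{2d}$. Summation gives $v_k\gtrsim n^{2d}n_kN_k^{-2d}$ and $V_k\lesssim n^{2d}N_k^{1-2d}$, which proves (\ref{EqSpectrum}).

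By (\ref{EqSpectrum}) the noise has a polished head with $q=1$ and some constant $L_1$, and hence for all $L\ge L_1$ and all $q$. Next, $\|P_k\eps\|^2$ is a quadratic form $\sum_{l,l'}M_{ll'}\xi_l\xi_{l'}$, with a symmetric matrix $M$ such that $\sum M_{ll'}^2=\tr(P_k\Gamma P_k)^2\le\|\Gamma\|v_k$. Therefore
\[
\var\|P_k\eps\|^2=2\sum_{l\ne l'}M_{ll'}^2+\sum_lM_{ll}^2\var\xi_l^2\le(2\vee c_0)\|\Gamma\|v_k .
\]
Also $\E\langle u,\eps\rangle^2\le\|\Gamma\|\|u\|^2$. Since $\|\Gamma\|/v_k\lesssim N_1^{-(1-2d_0)}\ll1/D$, condition (\ref{EqMoments}) holds for large $n$. The coverage now follows from Theorem~\ref{ThmMain}(i).

For the diameter, choose $j$ with $N_j\asymp n^{(1-2d)/(2\alpha+1-2d)}$. By (\ref{EqBlocks}) such a $j$ exists in $\{1,\ldots,p-q\}$ for large $n$. By (\ref{EqOracle}) and (\ref{EqSpectrum}), with probability tending to one,
\[
\hat r^2\lesssim T_{j+1}+V_{j+q}\lesssim nN_j^{-2\alpha}+n^{2d}N_j^{1-2d}\asymp n\cdot n^{-2\alpha(1-2d)/(2\alpha+1-2d)} .
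\]
This proves the corollary.

\subsection{Proof of formula (\ref{EqExplicit})}
By homogeneity we may take $\rho=1$, so that $e_{j\pm l}=2^l+2^{-l}$. For $l\ge0$ put
\[
a_l=2^l+2^{-l}-\theta^l,\qquad u_l=\frac{\theta^l}{2^l+2^{-l}},
\]
and let $S=\frac12+2\sum_{l\ge1}\theta^l(1-u_l)$ be the series in (\ref{EqExplicit}).

For the lower bound, consider the split $s^*_{j+l}=v^*_{j-l}=\theta^l$ and $s^*_{j-l}=v^*_{j+l}=a_l$, for $l\ge0$. This is consistent at $l=0$, because $a_0=1$. Since $\frac12<\theta<1$,
\[
\theta a_{l+1}-a_l=(2\theta-1)2^l+(1-\theta^2)\theta^l-(1-\theta/2)2^{-l}\ge2^{-l}\bigl(\theta-\tfrac12\bigr)(2-\theta)\ge0 .
\]
Hence $s^*_{k+1}\le\theta s^*_k$ and $v^*_{k-1}\le\theta v^*_k$ for all $k$, and $(s^*,v^*)\in K(L,1)$. Block $j\pm l$ contributes $\theta^l(1-u_l)$ to $J(s^*,v^*)$. As $j\to\infty$ and $p-j\to\infty$, it follows that $\liminf R(e)\ge S$.

For the upper bound, let $z'\in K(L,1)$ have total $e$, and use the filter $w_{j+l}=u_l$, $w_{j-l}=1-u_l$. With $\phi_l=1-2u_l$, and adding nonnegative terms for the indices outside $\{1,\ldots,p\}$,
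\[
J(z')\le\ell(w,z')\le\frac12+2\sum_{l\ge1}\theta^lu_l+\sum_{l\ge1}\phi_l\,(s'_{j+l}+v'_{j-l}).
\]
The sequence $\phi_l$ increases from $\phi_0=0$. Iterating (\ref{EqPolished}) gives $T'_{j+l}\le\theta^lLs'_j$ and $V'_{j-l}\le\theta^lLv'_j$, while $s'_j+v'_j=2$ and $L\theta^l=\sum_{i\ge l}\theta^i$. By summation by parts, the last sum in the display is
\[
\sum_{l\ge1}(\phi_l-\phi_{l-1})(T'_{j+l}+V'_{j-l})\le2\sum_{l\ge1}(\phi_l-\phi_{l-1})\sum_{i\ge l}\theta^i=2\sum_{i\ge1}\phi_i\theta^i .
\]
Thus $J(z')\le S$, and $R(e)\to S$. The numerical bounds in (\ref{EqExplicit}) follow from $\sum_{l\in\mathbb Z}\theta^{|l|}=2L-1$ and $\sum_{l\in\mathbb Z}(2^l+2^{-l})^{-1}\le5/2$. The latter series also bounds $J$ at the true split.

\begin{thebibliography}{99}

\bibitem{BauerReiss}
F.~Bauer and M.~Rei{\ss}.
\newblock Regularization independent of the noise level: an analysis of quasi-optimality.
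\newblock {\em Inverse Problems}, 24:055009, 2008.

\bibitem{BelNur}
E.~Belitser and N.~Nurushev.
\newblock Needles and straw in a haystack: robust confidence for possibly sparse sequences.
\newblock {\em Bernoulli}, 26:191--225, 2020.

\bibitem{BerDum}
R.~Beran and L.~D\"umbgen.
\newblock Modulation of estimators and confidence sets.
\newblock {\em Ann. Statist.}, 26:1826--1856, 1998.

\bibitem{Borell}
C.~Borell.
\newblock Convex measures on locally convex spaces.
\newblock {\em Ark. Mat.}, 12:239--252, 1974.

\bibitem{DLM}
D.~L. Donoho, R.~C. Liu, and B.~MacGibbon.
\newblock Minimax risk over hyperrectangles, and implications.
\newblock {\em Ann. Statist.}, 18:1416--1437, 1990.

\bibitem{EfrPin}
S.~Yu. Efromovich and M.~S. Pinsker.
\newblock A learning algorithm for nonparametric filtering.
\newblock {\em Automat. Remote Control}, 45:1434--1440, 1984.

\bibitem{HallHart}
P.~Hall and J.~D. Hart.
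\newblock Nonparametric regression with long-range dependence.
\newblock {\em Stochastic Process. Appl.}, 36:339--351, 1990.

\bibitem{KassamLim}
S.~A. Kassam and T.~L. Lim.
\newblock Robust {W}iener filters.
\newblock {\em J. Franklin Inst.}, 304:171--185, 1977.

\bibitem{KinNeu}
S.~Kindermann and A.~Neubauer.
\newblock On the convergence of the quasioptimality criterion for (iterated) {T}ikhonov regularization.
\newblock {\em Inverse Probl. Imaging}, 2:291--299, 2008.

\bibitem{Low}
M.~G. Low.
\newblock On nonparametric confidence intervals.
\newblock {\em Ann. Statist.}, 25:2547--2554, 1997.

\bibitem{NicSz}
R.~Nickl and B.~Szab\'o.
\newblock A sharp adaptive confidence ball for self-similar functions.
\newblock {\em Stochastic Process. Appl.}, 126:3913--3934, 2016.

\bibitem{OWY}
J.~Opsomer, Y.~Wang, and Y.~Yang.
\newblock Nonparametric regression with correlated errors.
\newblock {\em Statist. Sci.}, 16:134--153, 2001.

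\bibitem{Pinsker}
M.~S. Pinsker.
\newblock Optimal filtering of square-integrable signals in {G}aussian noise.
\newblock {\em Probl. Inf. Transm.}, 16:120--133, 1980.

\bibitem{Poor}
H.~V. Poor.
\newblock On robust {W}iener filtering.
\newblock {\em IEEE Trans. Automat. Control}, 25:531--536, 1980.

\bibitem{RobVaart}
J.~Robins and A.~W. van~der Vaart.
\newblock Adaptive nonparametric confidence sets.
\newblock {\em Ann. Statist.}, 34:229--253, 2006.

\bibitem{RouSz}
J.~Rousseau and B.~Szab\'o.
\newblock Asymptotic frequentist coverage properties of {B}ayesian credible sets for sieve priors.
\newblock {\em Ann. Statist.}, 48:2155--2179, 2020.

\bibitem{SerKri}
P.~Serra and T.~Krivobokova.
\newblock Adaptive empirical {B}ayesian smoothing splines.
\newblock {\em Bayesian Anal.}, 12:219--238, 2017.

\bibitem{SKR}
P.~Serra, T.~Krivobokova, and F.~Rosales.
\newblock Adaptive non-parametric estimation of mean and autocovariance in regression with dependent errors.
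\newblock arXiv:1812.06948, first version, 2018. Later versions with K.~Klockmann.

\bibitem{SvdV}
S.~Sniekers and A.~W. van~der Vaart.
\newblock Adaptive {B}ayesian credible sets in regression with a {G}aussian process prior.
\newblock {\em Electron. J. Stat.}, 9:2475--2527, 2015. arXiv:1504.07972.

\bibitem{SzVZ}
B.~Szab\'o, A.~W. van~der Vaart, and J.~H. van Zanten.
\newblock Frequentist coverage of adaptive nonparametric {B}ayesian credible sets.
\newblock {\em Ann. Statist.}, 43:1391--1428, 2015.

\bibitem{Wang}
Y.~Wang.
\newblock Function estimation via wavelet shrinkage for long-memory data.
\newblock {\em Ann. Statist.}, 24:466--484, 1996.

\end{thebibliography}

\end{document}
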